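# Parameter Priors with Limited Interaction for Gaussian DAG Models and Their Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger and Heckerman proved that a prior for the mean $\mu$ and precision matrix $W$ of $n\ge3$ Gaussian variables is normal-Wishart if the $n$ regressions of every complete DAG model have independent parameters. We ask which priors become available when the regressions may interact $r$ at a time, and we answer this question for positive continuous densities. For $r\le n-2$, the density factors in every ordering into terms involving at most $r$ regressions if and only if its logarithm is a polynomial of degree at most $r$ in $W$, $W\mu$, $\mu'W\mu$, and $\log|W|$. For $r=n-1$, arbitrary functions appear. It follows that a single conditional independence between two non-root regressions in each ordering already forces the normal-Wishart distribution. It also follows that a mixture of normal-Wishart priors is either normal-Wishart itself or, in some ordering, couples all $n-1$ non-root regressions at once.

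## 1 Introduction

A Gaussian directed acyclic graphical (DAG) model describes variables $X_1,\ldots,X_n$ by regressing each one on its parents. A *complete* model is specified by an ordering, in which the parents of a variable are all its predecessors. If the variables are numbered according to the ordering, then

$$X_i\mid x_1,\ldots,x_{i-1}\ \sim\ \text{normal with mean } m_i+\sum_{j<i}b_{ji}x_j \text{ and variance } v_i .$$

We call $\theta_i=(m_i,b_i,v_i)$ the $i$-th *local parameter*, where $b_i=(b_{1i},\ldots,b_{i-1,i})'$. The first variable is the *root*. Each of the $n!$ orderings gives a coordinate system $(\theta_1,\ldots,\theta_n)$ for the pair $(\mu,W)$. One prior $f(\mu,W)$ therefore supplies a prior for every complete model.

It is customary to take the local parameters to be mutually independent. This is the global parameter independence of Spiegelhalter and Lauritzen (1990), and it underlies the standard Bayesian score for Gaussian DAG models (Kuipers, Moffa, and Heckerman, 2014). Geiger and Heckerman (1999, 2002) showed that for $n\ge3$ only the normal-Wishart density has this property in every ordering. For $n=2$ an arbitrary function of $w_{12}$ remains free (Geiger and Heckerman, 1998). Massam and Wesołowski (2006) reduced the number of independence statements needed to characterize the Wishart distribution. Ben-David, Li, Massam, and Rajaratnam (2011) obtained a larger family by fixing one ordering. All of this work retains independence between blocks of parameters.

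Geiger and Heckerman took their theorem as a sign that the assumptions may be too strong, and suggested hierarchical priors as one remedy. Graphical modeling itself suggests others. The local parameters could form a Markov chain, or a random field with pairwise potentials, or a field with potentials of some bounded size. How much freedom is gained in this way? To our knowledge this question has not been considered. The answer is the following.

**Theorem** *Let $n\ge3$, and let $f(\mu,W)$ be a positive continuous pdf.*

1. *Let $1\le r\le n-2$. The prior factors in every ordering into functions of at most $r$ local parameters if and only if $\log f$ is a polynomial of degree at most $r$ in $\log|W|$, $\mu'W\mu$, and the entries of $W$ and $W\mu$. For $r=n-1$ such priors form an infinite-dimensional family.*
2. *If in every ordering some two of $\theta_2,\ldots,\theta_n$ are conditionally independent given the other local parameters, then $f$ is normal-Wishart.*
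3. *If $f$ is a mixture of normal-Wishart distributions and factors as in part 1 for some $r\le n-2$, then $f$ is normal-Wishart.*

For continuous densities, the Geiger–Heckerman theorem is the case $r=1$ of part 1, and its bivariate exception is the first instance of the boundary $r=n-1$. Part 2 reaches their conclusion from a much weaker independence assumption. The closest precedent we know for this kind of relaxation is due to Kagan (1988), who extended the Skitovich–Darmois theorem by letting a characteristic function factor into functions of fewer variables. His transformations are linear. Ours are nonlinear changes of parameters, and it is the density that factors.

Section 2 defines interactions and constructs the priors. Section 3 shows that there are no others (Theorems 4, 5, and 7). Section 4 proves parts 2 and 3 (Theorem 8 and Corollary 10).

## 2 Priors with Dependent Parameters

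We first state our assumptions (Section 2.1) and then exhibit priors that satisfy them (Section 2.2). Throughout, $\Omega_n$ is the cone of positive-definite symmetric $n\times n$ matrices, a prime denotes transposition, and $\ell=\log|W|$.

### 2.1 Interactions among Local Parameters

**Assumption 1 (Regularity)** *The function $f(\mu,W)$ is positive and continuous on $\mathbb R^n\times\Omega_n$.*

We allow $f$ to be improper unless we call it a pdf.

Fix an ordering. The local parameters then range over a product space. For two points $\theta,\theta^*$ of this space and a set of positions $J$, let $\theta^J$ agree with $\theta^*$ on $J$ and with $\theta$ elsewhere. The mixed difference of a function $F$ over a set of positions $I$ is

$$\Delta_IF=\sum_{J\subseteq I}(-1)^{|I|-|J|}F(\theta^J).$$

**Definition** The local parameters in a non-empty set of positions $I$ *interact in $F$* if $\Delta_IF\neq0$ for some $\theta,\theta^*$.

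Every non-empty subset of an interacting set interacts. By fixing $\theta^*$ and solving $\Delta_IF=0$ for $F(\theta)$, we see that $I$ fails to interact exactly when $F$ is a sum of functions each of which omits some $\theta_i$, $i\in I$. Also $F(\theta^*)=\sum_I\Delta_IF$, where the sum includes the empty set. Hence no $r+1$ positions interact exactly when $F$ is a sum of functions of at most $r$ local parameters.

The density of $(\theta_1,\ldots,\theta_n)$ is $f$ times the Jacobian $\prod_i v_i^{-(i+1)}$. The Jacobian does not affect interactions of two or more positions, so we may study the prior through $F=\log f$. When $f$ is a pdf, two local parameters fail to interact if and only if they are conditionally independent given the rest.

We say that $f$ has *order at most $r$* if in no ordering do $r+1$ local parameters interact in $\log f$. Order at most one is global parameter independence. Order at most two means that the prior is a pairwise random field in every ordering. Our analysis needs only the following consequence of having order at most $n-2$.

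**Assumption 2 (Limited interaction)** *In every ordering, the set $\{\theta_2,\ldots,\theta_n\}$ does not interact in $\log f$.*

Equivalently, in every ordering $f=f_2f_3\cdots f_n$, where $f_i$ may depend on all the local parameters except $\theta_i$.

### 2.2 The Construction of Priors of a Given Order

Define the following matrix, with rows and columns indexed by $0,1,\ldots,n$:

$$M=M(\mu,W)=\begin{pmatrix}\mu'W\mu&-\mu'W\\-W\mu&W\end{pmatrix}.$$

Its quadratic form at $(1,x')'$ is $(x-\mu)'W(x-\mu)$. Given an ordering, let $u_i=(-m_i,-b_i',1,0,\ldots,0)'$. The factorization of the likelihood into regressions gives

$$(M,\ell)=\sum_{i=1}^n y_i(\theta_i),\qquad y_i(\theta_i)=\big(u_iu_i'/v_i,\ -\log v_i\big).\tag{1}$$

By a polynomial $Q(M,\ell)$ we mean a polynomial in $\ell$ and the entries $M_{ij}$, $i\le j$. Degree always means total degree.

**Theorem 1** *If $\log f=Q(M,\ell)$ and $Q$ has degree at most $r$, then $f$ has order at most $r$.*

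**Proof:** Substitute Equation 1 into $Q$ and expand. Each term involves at most $r$ local parameters. $\Box$

The pdfs of degree one are the normal-Wishart pdfs. Indeed, such a pdf is proportional to

$$|W|^\beta\exp\{-\tfrac12(\alpha\,\mu'W\mu-2\xi'W\mu+\operatorname{tr}T_0W)\}.$$

Integrability in $\mu$ requires $\alpha>0$. Completing the square leaves a normal density for $\mu$ with precision $\alpha W$, multiplied by an integrable Wishart kernel.

Proper priors of higher degree are easy to obtain from a normal-Wishart pdf $f_0$. For $\lambda>0$, the prior proportional to $f_0\exp\{-\lambda\sum_{i<j}w_{ij}^2\}$ has degree two and shrinks $W$ toward a diagonal matrix. An example of degree at most $r$ is

$$f\ \propto\ f_0\exp\Big\{-\sum_{|A|\le r}\lambda_A|W_{AA}|\Big\},\qquad \lambda_A\ge0,\tag{2}$$

where $A$ ranges over sets of variables.

Nothing like a converse of Theorem 1 holds for $r=n-1$. Let $H$ be any bounded continuous function of the off-diagonal entries of $W$, and let

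$$f\ \propto\ f_0\,e^{H}.\tag{3}$$

By Equation 1, the off-diagonal entries of $W$ do not depend on $\theta_1$. Thus in every ordering $\theta_1$ is independent of the other local parameters, and $f$ has order at most $n-1$. This example also explains why the root is left out of Assumption 2.

## 3 Characterization of Priors with Limited Interaction

We first treat a known mean (Theorem 4) and then an unknown mean (Theorem 5). Afterwards we identify the order of a prior with the degree of its polynomial (Theorem 7). We use four elementary facts, the last of which is a form of a theorem of Fréchet (1909). Write $\Delta_Z\phi(K)=\phi(K+Z)-\phi(K)$ for a symmetric matrix $Z$.

**Lemma 2**

*(a) A polynomial in $\tau$ and $\log\tau$ that has a finite limit as $\tau\to\infty$ is a constant polynomial.*

*(b) Fix $i$. Suppose a finite sum $\sum_s\phi_s(W)(\log|W|)^s$ vanishes on $\Omega_n$, and each $\phi_s$ is a polynomial in $w_{ii}$ when the other entries are fixed. Then every $\phi_s$ vanishes.*

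*(c) A function on a box that is a polynomial of bounded degree in each coordinate separately is a polynomial. A function that is locally a polynomial on a connected open set is a polynomial.*

*(d) If $\phi$ is continuous on $\Omega_n$ and $\Delta_{Z_0}\cdots\Delta_{Z_N}\phi=0$ for all positive-semidefinite $Z_0,\ldots,Z_N$, then $\phi$ is a polynomial.*

**Proof:** The functions $\tau^p(\log\tau)^s$ have distinct rates of growth, which gives (a). For (b), note that $|W|$ is an increasing affine function of $w_{ii}$, and apply (a) with $\tau=|W|$. Part (c) follows from Lagrange interpolation and analytic continuation. For (d), shrink the increments and pass to the limit in the sense of distributions. Since the positive-semidefinite matrices span the symmetric matrices, all derivatives of $\phi$ of order $N+1$ vanish. $\Box$

Part (b) shows in particular that an identity between polynomials in $W$ and $\log|W|$ remains true when $\log|W|$ is replaced by a free variable.

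Fix an index $k$. Let $V$ be $W$ with row and column $k$ deleted, let $w$ be the off-diagonal part of column $k$, and let $d=w_{kk}$. The precision matrix of the variables other than $X_k$ is

$$K=K^{(k)}=V-ww'/d,\qquad\text{and}\qquad \ell=\log|K|+\log d.\tag{4}$$

The triple $(K,w,d)$ ranges over $\Omega_{n-1}\times\mathbb R^{n-1}\times(0,\infty)$. The pair $(w,d)$ is equivalent to the coefficients and variance of the regression of $X_k$ on all the other variables.

Let $\mathcal P$ be the space of polynomials in $K$ and $\log|K|$. Let $\mathcal A_k$ be the space of functions on $\Omega_n$ that are polynomials in $K$ and $\log|K|$ whose finitely many coefficients are continuous functions of $(w,d)$. By Equation 4, $\mathcal A_k$ is also the space of polynomials in $V$ and $\ell$ with such coefficients. The next lemma solves the functional equation on which all our results depend.

**Lemma 3** *Let $n\ge3$. Suppose that for every $k$,*

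$$F(W)=G_k(K^{(k)})+A_k(W),\tag{5}$$

*where $G_k$ is continuous on $\Omega_{n-1}$ and $A_k\in\mathcal A_k$. Then $F$ is a polynomial in $W$ and $\ell$.*

**Proof:** An invertible change of variables $X\mapsto gX$ sends a precision matrix $W$ to $g\cdot W=(g^{-1})'Wg^{-1}$. Write $F^g(W)=F(g\cdot W)$. Fix $k$ and put $G=G_k$. We show that a change of variables alters $G$ only by an element of $\mathcal P$, then that $G\in\mathcal P$, and finally we compare different values of $k$.

*Step 1: $G^h-G\in\mathcal P$ for every invertible matrix $h$ of size $n-1$.*

Take $j\ne k$. Let $g$ be an invertible map that replaces $X_j$ by a linear combination of the variables other than $X_k$ and leaves all remaining variables unchanged. Let $h$ be its restriction to the variables other than $X_k$.

The map $g$ leaves $K^{(j)}$ unchanged, and row $j$ of $g\cdot W$ is a linear function of row $j$ of $W$. Equation 5 for the index $j$ therefore gives $B:=F^g-F\in\mathcal A_j$. In the coordinates belonging to $k$, the map $g$ sends $(K,w,d)$ to $(h\cdot K,(h^{-1})'w,d)$. Hence $C:=A_k^g-A_k\in\mathcal A_k$. With $H=G^h-G$, Equation 5 for the index $k$ gives

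$$H(K)=B(W)-C(W).$$

Use Equation 4 to expand $B$ and $C$ in powers of $\log|K|$, with coefficients $B_s$ and $C_s$. Here $B_s$ is a polynomial in $\log d$ and the entries of $W$ outside row and column $j$, with coefficients that are continuous functions of row $j$. The function $C_s$ is a polynomial in $V$ with coefficients that are continuous functions of $(w,d)$. We have

$$H(K)=\sum_s(B_s-C_s)(\log|K|)^s.\tag{6}$$

Since $n\ge3$, there is an index $i\notin\{j,k\}$. For fixed $(w,d)$, varying the diagonal entry of $K$ that belongs to $X_i$ changes only $w_{ii}$, so $B_s-C_s$ is a polynomial in that entry. Compare Equation 6 at two values of $(w,d)$. By Lemma 2(b), $B_s-C_s$ is a function $H_s(K)$ of $K$ alone. This function is continuous.

Let $N$ exceed the degree of $C_s$ in $V$. For positive-semidefinite $Z_1,\ldots,Z_N$, put $\psi=\Delta_{Z_1}\cdots\Delta_{Z_N}H_s$. At fixed $(w,d)$, a translation of $K$ is the same as a translation of $V$, so these differences annihilate $C_s$. Thus

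$$\psi(V-ww'/d)=\Delta_{Z_1}\cdots\Delta_{Z_N}B_s(V,w,d),$$

where the differences on the right act on $V$.

Now fix $V\in\Omega_{n-1}$ and $w$, and let $d$ range over $(w'V^{-1}w,\infty)$. Because $d$ is not in row $j$, the right side is a polynomial in $d$ and $\log d$. The left side tends to $\psi(V)$ as $d\to\infty$. By Lemma 2(a), both sides equal $\psi(V)$ for all these $d$. Taking $d=1$ and $V=K+ww'$ gives $\psi(K+ww')=\psi(K)$ for all $K$ and $w$. So $\Delta_{Z_0}\psi=0$ for every positive-semidefinite $Z_0$, and $H_s$ is a polynomial by Lemma 2(d). This proves $G^h-G\in\mathcal P$.

As $j$ varies, the matrices $h$ just considered generate the general linear group. The space $\mathcal P$ is invariant under this group, and

$$G^{h_1h_2}-G=(G^{h_1}-G)^{h_2}+(G^{h_2}-G).$$

Step 1 follows.

*Step 2: $G\in\mathcal P$.*

Define $S\phi(K)=\phi(2K)-\phi(K)$. Let $R(K)$ be a monomial of degree $p$, let $\varphi$ be a polynomial in $L=\log|K|$, and let $c=(n-1)\log2$. Then

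$$S(R\varphi)=R\cdot\big(2^p\varphi(L+c)-\varphi(L)\big).$$

For $p>0$ this operation on $\varphi$ preserves degree and is a bijection. For $p=0$ it lowers degree by one, so it is onto and its kernel consists of the constants. Hence $S$ maps $\mathcal P$ onto $\mathcal P$, and its kernel in $\mathcal P$ consists of the constants.

By Step 1, $SG\in\mathcal P$. Choose $P\in\mathcal P$ with $SP=SG$ and put $G_0=G-P$, so that $SG_0=0$. For every $h$, the function $G_0^h-G_0$ lies in $\mathcal P$ and is annihilated by $S$. It is therefore a constant $\chi(h)$.

The map $\chi$ is a continuous homomorphism from the general linear group to the additive reals, so it is a multiple of $\log|\det h|$. It vanishes at $h=I/\sqrt2$, because this matrix doubles $K$. Hence $\chi=0$. The group acts transitively on $\Omega_{n-1}$, so $G_0$ is constant and $G\in\mathcal P$.

*Step 3: comparison of the indices.*

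We now know that $F\in\mathcal A_k$ for every $k$. As in Geiger and Heckerman (1999), the proof ends by comparing these representations. Write $F=\sum_sF_{k,s}\,\ell^s$, where $F_{k,s}$ is a polynomial of bounded degree in the entries outside row and column $k$. Given $j\neq k$, apply Lemma 2(b) with an index $i\notin\{j,k\}$ to get $F_{j,s}=F_{k,s}$. Since $n\ge3$, each entry of $W$ lies outside row and column $k$ for some $k$. The common coefficient is thus a polynomial of bounded degree in each entry separately, and Lemma 2(c) completes the proof. $\Box$

When the mean is known, the local parameters are $\theta_i=(b_i,v_i)$, and interactions are defined as before.

**Theorem 4** *Let $F$ be continuous on $\Omega_n$, $n\ge2$. The set $\{\theta_2,\ldots,\theta_n\}$ fails to interact in $F$ in every ordering if and only if $F$ is a polynomial of degree at most $n-2$ in $W$ and $\ell$.*

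**Proof:** Sufficiency follows as in Theorem 1. We prove necessity by induction on $n$, leaving the case $n=2$ for last.

Let $n\ge3$, fix $k$, and use the coordinates $(K,w,d)$. For fixed $(w,d)$ consider the function

$$K\ \longmapsto\ F(K,w,d)-F(K,0,1).\tag{7}$$

In any ordering of the variables other than $X_k$, its mixed difference over positions $2,\ldots,n-1$ is a mixed difference of $F$ over positions $2,\ldots,n$, with $X_k$ placed last. This difference vanishes. By the induction hypothesis, (7) is a polynomial of degree at most $n-3$ in $K$ and $\log|K|$. Its coefficients are fixed linear combinations of its values at finitely many matrices, so they are continuous in $(w,d)$. Equation 5 thus holds with $G_k(K)=F(K,0,1)$, and Lemma 3 gives $F=Q(W,\ell)$ for a polynomial $Q$.

It remains to bound the degree. Write $Q=Q(V,w,d,\Lambda)$, with a free variable $\Lambda$ in place of $\ell$. By Lemma 2(b),

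$$Q(K+ww'/d,\,w,\,d,\,L+\log d)-Q(K,0,1,L)$$

has degree at most $n-3$ in the free variables $(K,L)$. Let $R$ be any partial derivative of $Q$ of order $n-2$ with respect to $\Lambda$ and the entries of $V$. Put $R_0(V,\Lambda)=R(V,0,1,\Lambda)$. Differentiating the preceding expression yields

$$R(V,w,d,\Lambda)=R_0(V-ww'/d,\ \Lambda-\log d).$$

The left side is a polynomial in $d$. The right side grows at most like a power of $\log d$ as $d\to\infty$. So neither side depends on $d$. Taking $w=0$ shows that $R_0$ does not depend on $\Lambda$. Letting $d\to\infty$ then gives $R_0(V-ww')=R_0(V)$ for all $w$. Hence $R_0$ is constant, and so is $R$.

Suppose $Q$ contains a monomial of degree at least $n-1$. Select $n-1$ of its factors, counted with multiplicity. Each factor carries at most two indices, so some index $k$ occurs in at most one selected factor. Differentiate $Q$ with respect to $n-2$ selected factors that avoid $k$. The result is not constant, contrary to what we have just shown. So $Q$ has degree at most $n-2$.

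Finally let $n=2$. One ordering shows that $F$ depends only on the variance of $X_1$, and the other that it depends only on the variance of $X_2$. Hence $F$ is constant. $\Box$

We turn to an unknown mean. The main task is to show that $\mu$ enters only through $M$.

**Theorem 5** *Let $F$ be continuous on $\mathbb R^n\times\Omega_n$, $n\ge2$. The set $\{\theta_2,\ldots,\theta_n\}$ fails to interact in $F$ in every ordering if and only if $F=Q(M,\ell)$ for a polynomial $Q$ of degree at most $n-2$.*

**Proof:** Sufficiency again follows as in Theorem 1, and necessity is proved by induction. Let $n\ge3$.

Fixing $\mu$ amounts to imposing $m_i=\mu_i-\sum_{j<i}b_{ji}\mu_j$ for each $i$, which restricts each local parameter separately. So Theorem 4 applies to $F(\mu,\cdot)$. We obtain $F(\mu,W)=\hat F(\mu,W,\ell)$, where

$$\hat F(\mu,W,\Lambda)=\sum_{p+s\le n-2}c_{p,s}(\mu,W)\,\Lambda^s\tag{8}$$

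and $c_{p,s}$ is a form of degree $p$ in $W$ with coefficients continuous in $\mu$. Note that $\hat F$ is defined for all symmetric $W$, including singular ones.

Place $X_k$ last, and let $\bar\mu$ be the mean of the other variables. For a value $\theta=(m,b,v)$ of the last local parameter, let $a_\theta$ have entry $1$ at $k$ and entries $-b$ elsewhere. Let $\mu_\theta$ be $\bar\mu$ completed by $\mu_k=m+b'\bar\mu$. As with (7), the induction hypothesis applies to the difference of $F$ at two values $\theta$ and $\theta^*=(m^*,b^*,v^*)$. It gives a polynomial $P$, depending on $\theta$ and $\theta^*$ but not on $\bar\mu$, such that

$$\hat F\Big(\mu_\theta,\,K+\frac{a_\theta a_\theta'}{v},\,L-\log v\Big)-\hat F\Big(\mu_{\theta^*},\,K+\frac{a_{\theta^*}a_{\theta^*}'}{v^*},\,L-\log v^*\Big)=P\big(M(\bar\mu,K),L\big).\tag{9}$$

On the left, $K$ is padded with zeros in row and column $k$. Equation 9 holds initially for $K\in\Omega_{n-1}$ and $L=\log|K|$. By Lemma 2(b), it holds for every symmetric $K$ and every real $L$.

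We claim that

$$\hat F(\mu+z,W,\Lambda)=\hat F(\mu,W,\Lambda)\quad\text{if $W$ is positive semidefinite and }Wz=0.\tag{10}$$

We use induction on the rank of $W$. For rank zero, put $K=0$, $\theta=(m,b,v)$, $\theta^*=(m,0,v)$, and $L=\Lambda+\log v$ in Equation 9. The right side does not depend on $\bar\mu$. Letting $v\to\infty$ shows that

$$\hat F\big((\bar\mu,m+b'\bar\mu),0,\Lambda\big)-\hat F\big((\bar\mu,m),0,\Lambda\big)$$

does not depend on $\bar\mu$ either. It vanishes at $\bar\mu=0$, and hence everywhere. Since $b$ is arbitrary, $\hat F(\mu,0,\Lambda)$ does not depend on $\mu_k$ when $\bar\mu\ne0$. By continuity the same is true when $\bar\mu=0$. As $k$ is arbitrary, Equation 10 holds for $W=0$.

For $W\neq0$, choose $k$ with $w_{kk}>0$. Let $a$ be column $k$ of $W$ divided by $w_{kk}$, and let $K=W-w_{kk}aa'$. Then $K$ is positive semidefinite, has smaller rank than $W$, and vanishes in row and column $k$. Moreover $a'z=0$ and $Kz=0$. Put

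$$E(\cdot,\cdot)=\hat F(\mu+z,\cdot,\cdot)-\hat F(\mu,\cdot,\cdot).$$

Choose $\theta$ and $\theta^*$ with $a_\theta=a_{\theta^*}=a$, common intercept $a'\mu$, and variances $1/\tau$ and $1$. Adding to $\bar\mu$ the corresponding coordinates of $z$ moves both $\mu_\theta$ and $\mu_{\theta^*}$ from $\mu$ to $\mu+z$. It does not change $M(\bar\mu,K)$. Subtracting the two instances of Equation 9 gives

$$E(K+\tau aa',L+\log\tau)=E(K+aa',L)\qquad(\tau>0).$$

By Lemma 2(a), the polynomial $E(K+\tau aa',L+\sigma)$ is constant in $(\tau,\sigma)$. Hence $E(W,L)=E(K,L)$, which is zero by the induction on rank. This proves Equation 10.

Equation 10 is unaffected by rescaling $W$, so it holds separately for each $c=c_{p,s}$ in Equation 8. For $p=0$ it says that $c$ is constant. Let $1\le p\le n-2$. For an $n\times p$ matrix $A$ of rank $p$ and $y\in\mathbb R^p$, define

$$U=\begin{pmatrix}-y'\\A\end{pmatrix},\qquad \Phi(U)=c(\mu,AA')\quad\text{for any $\mu$ with }A'\mu=y.$$

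By Equation 10, the choice of $\mu$ does not matter. The condition on $\mu$ can be written $(1,\mu')U=0$.

We show that $\Phi$ is a polynomial. Given a point $U_0$ of its domain, choose a basis $z_0,\ldots,z_n$ of $\mathbb R^{n+1}$ such that the last $n$ coordinates of each $z_i$ form a vector outside the column space of $A_0$. This is possible because $p<n$, and the property persists for $U$ near $U_0$. For such $U$ and each $i$, the $p+1$ equations

$$(1,\mu')U=0,\qquad(1,\mu')z_i=0$$

have linearly independent coefficient vectors, and so have a solution $\mu$. This one $\mu$ can be used along the whole line obtained by adding multiples of $z_i$ to a column of $U$. On that line, $\Phi$ is a polynomial of degree at most $2p$. These lines are the coordinate lines of a linear coordinate system, so $\Phi$ is a polynomial near $U_0$ by Lemma 2(c). The domain is connected because $p<n$, so $\Phi$ is a polynomial throughout.

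The polynomial $\Phi$ is homogeneous of degree $2p$, and $\Phi(UO)=\Phi(U)$ for every orthogonal $O$. The first fundamental theorem for the orthogonal group states that every polynomial with this invariance is a polynomial in the entries of $UU'$ (Weyl, 1939). Thus $\Phi(U)=R(UU')$ for a form $R$ of degree $p$. Since $UU'=M(\mu,AA')$, we obtain

$$c(\mu,W)=R(M(\mu,W))\tag{11}$$

for positive-semidefinite $W$ of rank $p$, and by continuity for rank at most $p$.

For fixed $\mu$, the difference of the two sides of Equation 11 is a form of degree $p$ in $W$. Evaluate it at $\sum_{t=1}^p\tau_ta_ta_t'$ with $\tau_t>0$ and take the coefficient of $\tau_1\cdots\tau_p$. Its symmetric multilinear form vanishes on all matrices $a_ta_t'$, and these span the symmetric matrices. So Equation 11 holds for all $W$. Substitution into Equation 8 completes the induction step.

For $n=2$, the function $F$ depends only on the mean and variance of $X_1$, and also only on those of $X_2$. It is therefore constant. $\Box$

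Theorem 5 characterizes the priors that satisfy Assumptions 1 and 2. We now read their interactions from the polynomial. Say that the entry $M_{ij}$ *involves* $X_i$ and $X_j$, where the index $0$ names no variable. The quantity $\ell$ involves no variable. Factors of a monomial are counted with multiplicity.

**Lemma 6** *Let $F=Q(M,\ell)$, where $Q$ has degree $p$ and $1\le p\le n-2$.*

*(a) In some ordering, a set of $p$ local parameters interacts in $F$.*

*(b) Suppose some monomial of degree $p$ in $Q$ has two factors that together involve at most three variables. Then in some ordering, every two of $\theta_2,\ldots,\theta_n$ interact in $F$.*

**Proof:** Fix an ordering. Let $\mathcal V_i$ be the space of pairs $(Z,\lambda)$, where $\lambda$ is real and $Z$ is symmetric and supported on rows and columns $0,\ldots,i$. The differences $\delta_i=y_i(\theta_i^*)-y_i(\theta_i)$ span $\mathcal V_i$. Indeed, if a linear functional $u_i'Zu_i/v_i-\lambda\log v_i$ is constant in $\theta_i$, then $\lambda=0$ and $u_i'Zu_i=0$ for all $u_i$, whence $Z=0$.

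For $I=\{i_1<\cdots<i_p\}$, Equation 1 shows that $\Delta_IF$ is the $p$-th derivative of $Q$ in the directions $\delta_{i_1},\ldots,\delta_{i_p}$. This derivative is a constant multilinear form. If $I$ does not interact, the form vanishes on $\mathcal V_{i_1}\times\cdots\times\mathcal V_{i_p}$. Evaluating it in coordinate directions gives the following criterion:

> The set $I$ interacts if the factors of some monomial of degree $p$ in $Q$ can be listed so that the $t$-th factor involves only variables in the first $i_t$ positions.

For (a), take any monomial of degree $p$ in $Q$. We build the ordering and the list backwards, for $t=p,p-1,\ldots,1$. At stage $t$ there remain $t$ factors and $n-p+t$ variables, and these factors involve only remaining variables. Each factor involves at most two variables, so some remaining variable is involved in at most one remaining factor. Put this variable in position $n-p+t$. Let the $t$-th factor be the one involving it, or any remaining factor if there is none. Remove both and continue. At the end, order the leftover variables arbitrarily. By the criterion, the last $p$ positions interact.

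For (b), reserve the two given factors and run the same procedure for $t=p,\ldots,3$, removing only unreserved factors. At stage $t$, at least $(n-p+t)-3\ge t-1$ remaining variables are not involved in the reserved factors. There are only $t-2$ unreserved factors, so one of these variables is involved in at most one of them. The procedure can therefore continue.

Finish the ordering by placing first the variables of the first reserved factor, and next those of the second. By the criterion, every $p$-element subset of $\{2,\ldots,n\}$ that contains the last $p-2$ positions interacts, because $i_1\ge2$ and $i_2\ge3$. Every pair in $\{2,\ldots,n\}$ lies in such a subset. $\Box$

**Theorem 7** *Let $f$ satisfy Assumption 1, and let $1\le r\le n-2$. Then $f$ has order at most $r$ if and only if $\log f=Q(M,\ell)$ for a polynomial $Q$ of degree at most $r$. This polynomial is unique.*

**Proof:** One direction is Theorem 1. If $f$ has order at most $r$, then Assumption 2 holds, because $n-1>r$. Theorem 5 gives a polynomial of degree $p\le n-2$, and Lemma 6(a) gives $p\le r$. The difference of two such polynomials represents the zero function. By Lemma 6(a) it is constant, and so it is zero. $\Box$

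Thus the log-densities of order at most $r\le n-2$, proper or not, form a vector space of dimension $\binom{q+r}{r}$, where $q=\binom{n+2}{2}+1$. Equation 3 shows that the range of $r$ cannot be extended.

## 4 Conditional versus Global Parameter Independence

Theorem 7 provides priors whose local parameters interact only a few at a time. One might hope that some of them also have a sparse conditional independence graph in every ordering. The next theorem rules this out, except for the normal-Wishart priors.

**Theorem 8** *Let $n\ge3$, and let $f$ be a pdf that satisfies Assumption 1. Then $f$ is normal-Wishart if and only if in every ordering some two of $\theta_2,\ldots,\theta_n$ are conditionally independent given all the other local parameters. The pair may depend on the ordering.*

**Proof:** A normal-Wishart pdf has the stated property by Theorem 1. Conversely, the property implies Assumption 2. By Theorem 5, $\log f=Q(M,\ell)$, where $Q$ has degree $p\le n-2$.

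Suppose $p\ge2$. The conclusion of Lemma 6(b) contradicts our hypothesis, so every two factors of a monomial of degree $p$ in $Q$ must involve four variables. Each such monomial is then a product of off-diagonal entries of $W$ with disjoint pairs of indices. Let $Q_p(W)$ be the sum of the terms of degree $p$.

Averaging over the $2^n$ changes of sign of the variables preserves $\Omega_n$ and turns each of these monomials into zero. Since $Q_p$ is not identically zero, it is positive on a non-empty open subset of $\Omega_n$. For $W$ in this subset and every $\mu$,

$$\log f(\mu,\tau W)=\tau^p\big(Q_p(W)+o(1)\big)\longrightarrow\infty\qquad(\tau\to\infty).$$

Integrating along these rays gives $\int f=\infty$, a contradiction. Hence $p\le1$, and $f$ is normal-Wishart by Section 2.2. $\Box$

For example, if $n\ge4$ and the local parameters form a Markov chain or a Markov tree in every ordering, then they are in fact independent. Equation 3 shows that pairs containing the root must be excluded from Theorem 8. Propriety is also needed: for $n\ge4$ and $\log f=w_{12}w_{34}$, the parameters $\theta_2$ and $\theta_3$ interact in no ordering.

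We next show that limited interaction cannot be combined with heavier tails.

**Theorem 9** *Let $n\ge3$, and let $f$ be a pdf that satisfies Assumptions 1 and 2. If $\log f$ is bounded below by a polynomial of degree at most one in $(M,\ell)$, then $f$ is normal-Wishart. In particular, this is so if $f\ge\epsilon f_0$ for some $\epsilon>0$ and some normal-Wishart pdf $f_0$.*

**Proof:** By Theorem 5, $\log f=\sum_{p,s}Q_{p,s}(M)\ell^s$, where $Q_{p,s}$ is a form of degree $p$. Discard the forms that vanish for all $(\mu,W)$, and let $(p,s)$ be the lexicographically largest remaining pair.

Suppose $p\ge2$, or $p=1$ and $s\ge1$. As $\tau\to\infty$,

$$\log f(\mu,\tau W)=\tau^p(n\log\tau)^s\big(Q_{p,s}(M(\mu,W))+o(1)\big).$$

The assumed lower bound is $O(\tau)$, so $Q_{p,s}(M(\mu,W))\ge0$ everywhere. It is then positive on an open set, and integration along rays contradicts $\int f=1$.

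Therefore $\log f$ is a linear function of $M$ plus a polynomial $\varphi(\ell)$. Now let $\tau\to0$, so that $M\to0$ and $\ell\sim n\log\tau$. If $\varphi$ has degree at least two, then $\varphi(\ell)/|\ell|$ tends to $-\infty$ or to $+\infty$. The first case violates the lower bound. In the second, $f(\mu,\tau W)$ grows faster than every power of $1/\tau$, and $f$ is not integrable. So $\log f$ has degree at most one. $\Box$

**Corollary 10** *Let $n\ge3$, and let $f=\int f_\eta\,\rho(d\eta)$ be a mixture of normal-Wishart pdfs that satisfies Assumption 1. Then either $f$ is normal-Wishart, or in some ordering the whole set $\{\theta_2,\ldots,\theta_n\}$ interacts in $\log f$.*

**Proof:** Choose a compact set $C$ of hyperparameters with $\rho(C)>0$. By Jensen's inequality,

$$\log f\ \ge\ \log\rho(C)+\frac1{\rho(C)}\int_C\log f_\eta\ \rho(d\eta).$$

The right side is a polynomial of degree at most one in $(M,\ell)$. If Assumption 2 holds, Theorem 9 applies. $\Box$

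## 5 Discussion

The normal-Wishart family is the first in a sequence of finite-dimensional families, one for each order $r\le n-2$. Each is closed under updating on complete data, because the log-likelihood has degree one in $(M,\ell)$. The restriction found by Geiger and Heckerman therefore depends very little on independence itself. The absence of the single interaction among all non-root regressions, in each ordering, already leaves only finitely many hyperparameters.

Our results also show what the usual remedies cost. By Corollary 10, a hierarchical normal-Wishart prior with a continuous density, once its hyperparameters are integrated out, is either normal-Wishart or of order at least $n-1$. The Bayesian graphical lasso (Wang, 2012) has a log-density containing the terms $|w_{ij}|$, so by Theorem 4 it too has order at least $n-1$.

The intermediate priors can still be convenient for computation. Consider Equation 2. Each $\theta_i$ contributes a matrix of rank one to $W$, and a principal minor is an affine function of a rank-one summand. Hence, in every ordering, the conditional distribution of $\theta_i$ given the other local parameters has the usual conjugate form for a regression. These priors are conditionally conjugate in the sense of Arnold, Castillo, and Sarabia (1999), and permit Gibbs sampling one regression at a time. We do not claim a closed form for their marginal likelihoods.

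We have assumed continuity throughout. For $r=1$, Geiger and Heckerman avoid this assumption by appealing to regularity theorems for functional equations. We have not treated measurable densities of higher order, nor the corresponding question for multinomial DAG models.
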